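# Rank Preservation Needs Randomness: Cost and Excess Bias in Sketched Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching speeds up linear regression but adds algorithm-induced uncertainty to the solution. Chi and Ipsen showed that the resulting bias is governed by a single projector, which records how much of the rank of the design survives the sketch. We ask whether a deterministic algorithm, free to adapt its sketch to the design, can preserve rank and keep the speed.

We prove that it cannot, even approximately. Consider a real-arithmetic algorithm with $Q$ random outcomes that, for every tall full-rank $n\times p$ design, retains 51% of the rank in at least one outcome. It needs $\Omega(M/Q)$ operations, where $M$ is the border rank of multiplying an $n\times p$ matrix by a $p\times p$ matrix. For $Q=1$ this is the cost of the exact solution, up to subpolynomial factors. The deterministic bound also applies to linear unbiased estimation, to bounding the model variance, and to testing for full column rank. The rank test has cheap certificates for both answers and a fast zero-error randomized algorithm, so lower bounds for verification do not reach it. Our proof instead converts the topology of the Stiefel manifold into an algorithm for matrix multiplication.

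## 1 Introduction

When a regression has far more observations than variables, one can compress the $n\times p$ design $X$ with a matrix $S$ and solve the smaller problem. Fast random choices of $S$ take time nearly linear in the size of $X$ [24, 14]. Chi and Ipsen [13] separated the uncertainty of the sketched solution into a part induced by the model and a part induced by the algorithm. They showed that the bias depends on $S$ only through the *bias projector* $P_0=(SX)^\dagger SX$, and they proposed this projector as a diagnostic for rank preservation.

Their analysis raises a basic question. Is the algorithm-induced uncertainty the price of speed, or is it only a feature of the algorithms we know? Rank preservation looks easy to achieve without randomness. Almost every $S$ with $p$ rows preserves the rank of a given $X$, a failure is cheap to detect, and the null space of $SX$ shows what was missed.

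We show that randomness is nevertheless necessary. A deterministic sketching algorithm that is polynomially faster than the exact solver loses about half of the rank, or more, on some full-rank design. There its bias can be about half as large as the coefficient vector itself. This holds however the sketch is adapted to $X$ and however many rows it has. More generally, $Q$ random outcomes buy a speedup of at most about $Q$. They buy a speedup of at least about $Q^{2/3}$, until the cost reaches that of reading $X$ or of solving a $p\times p$ system.

### 1.1 Related work

Deterministic sketches can be built by row selection [4, 7], while the fast algorithms for rank [12] are randomized. Short lists of sketching matrices that contain a good one for every $X$ are known as rank condensers [16, 17, 15]. Limits on the length of such lists do not constrain algorithms that construct $S$ from $X$.

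The closest lower bounds come from algebraic complexity. Lickteig [21] and Bürgisser, Karpinski and Lickteig [10] related matrix computations and membership tests on computation trees to matrix multiplication. Andrews [3] proved that every nonzero polynomial vanishing on the matrices of rank below $p$ is as hard as square matrix multiplication of order $\Omega(p)$. Chen [11] proved that deterministic verification of real matrix products has the same exponent as their computation. In the same spirit, we extract a product from computations performed near the variety $C=AB$.

For tall matrices, however, full column rank is certified by $p$ independent rows and rank deficiency by one null vector. Either certificate can be checked in $O(np)$ operations plus one $p\times p$ factorization. An argument that bounds the cost of certifying an answer therefore cannot exceed the cost of randomized sketching.

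We use topology to pass this barrier. Earlier topological lower bounds count connected components or Betti numbers [6, 26]. We use the *degree* in which cohomology occurs, as Bruns and Schwänzl [8] did to count the equations of determinantal varieties, and we turn it into a bound on tensor rank.

### 1.2 Overview

Section 2 fixes the model of computation and records the costs of the exact and sketched problems. Section 3 proves the central lower bound, Theorem 1. Section 4 applies it to the excess bias and to the trade-off between cost and randomness. Section 5 applies it to sketching diagnostics.

## 2 Sketched Linear Regression and Its Cost

We first specify what an algorithm may do, and then describe the two regression problems.

### 2.1 Preliminaries

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm. A dagger denotes the Moore–Penrose inverse.

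An algorithm for inputs of a fixed size is a finite *computation tree* [6, 9]. Each node applies one of the following operations to affine combinations of the inputs and of previously computed values:

- a multiplication;
- a test that branches on the sign $-$, $0$ or $+$;
- a division or a square root, which includes a sign test of the divisor or radicand and leads to an error leaf if the result is undefined.

Outputs are also affine combinations of inputs and computed values. The *cost* of the tree is the largest number of operations on a path. Thus additions and multiplications by arbitrary real constants are free in our lower bounds. Our upper bounds count all operations.

The inputs that reach a given leaf form a *cell*. Cells are locally closed semialgebraic sets, and the outputs are continuous on each cell.

We use the following standard facts about semialgebraic sets and functions [27].

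- **(S1)** The sets in a semialgebraic family have a uniformly bounded number of connected components.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S3)** A semialgebraic function on an open set is $C^2$ outside a closed semialgebraic subset of smaller dimension.
- **(S4)** As $\tau\downarrow0$, a semialgebraic function of $\tau$ is eventually zero or is asymptotic to $c\tau^{\gamma}$, with $c\ne0$ and $\gamma$ rational.

We write $H^i_c$ for compactly supported cohomology of locally compact spaces, with coefficients modulo 2. We need three of its properties [19].

- **(H1)** If $Y_0$ is closed in $Y$, there is a long exact sequence
$$\cdots\to H_c^{i}(Y\setminus Y_0)\to H_c^i(Y)\to H_c^i(Y_0)\to H_c^{i+1}(Y\setminus Y_0)\to\cdots.$$
- **(H2)** If all fibers of a continuous map $Y\to Y'$ have $H_c^i=0$ for $i\le t$, then $H_c^i(Y)=0$ for $i\le t$. This follows from the Leray spectral sequence.
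- **(H3)** If $\Omega\subseteq\mathbb R^N$ is open, then $H_c^i(\Omega)\cong H_{N-i}(\Omega)$. This is Poincaré duality.

### 2.2 The exact problem and its cost

Let $X\in\mathbb R^{n\times p}$ have rank $p$, and let
$$y=X\beta_0+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n).$$
The exact solution $\hat\beta=X^\dagger y$ is unbiased and has variance $\sigma^2(X^TX)^{-1}$.

The *rank* of a trilinear form is the least number of products of three linear forms that sum to it. Its *border rank* is the least $R$ for which it is a limit of complex forms of rank at most $R$. Let $\underline R(m,q,k)$ be the border rank of the matrix multiplication form
$$\operatorname{trace}(e^Tab),\qquad a\in\mathbb C^{m\times q},\quad b\in\mathbb C^{q\times k},\quad e\in\mathbb C^{m\times k},\tag{1}$$
and put
$$M(n,p)\equiv\underline R(n,p,p).$$

For fixed $\theta\ge1$ and $n=\lceil p^\theta\rceil$, one has $M(n,p)=p^{\omega(\theta)+o(1)}$. Here $\omega(\theta)$ is the exponent of rectangular matrix multiplication, and $\omega\equiv\omega(1)$ is the usual exponent. The function $\omega(\theta)$ is convex and satisfies [9, 22]
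$$\max\{\theta+1,\ (\theta+2)\,\omega/3\}\le\omega(\theta)\le\theta-1+\omega.\tag{2}$$

Forming $X^TX$ and applying a fast rank-revealing factorization [18] gives $X^\dagger y$ and $\operatorname{rank}(X)$ deterministically in $p^{\omega(\theta)+o(1)}$ operations. So the exact problem costs at most $M(n,p)\,p^{o(1)}$.

### 2.3 The sketched problem and its cost

For a matrix $S$ with $n$ columns, the sketched solution and the bias projector are
$$\tilde\beta\equiv(SX)^\dagger Sy\qquad\text{and}\qquad P_0\equiv(SX)^\dagger SX.$$
The matrix $P_0$ is an orthogonal projector with $\operatorname{trace}(P_0)=\operatorname{rank}(SX)$.

**Lemma 1 (Total expectation, from [13]).** *If $S$ is independent of $\epsilon$, then*
$$\mathbb E[\tilde\beta]-\beta_0=-(I-\mathbb E_S[P_0])\beta_0.$$

This follows by taking the expectation over $\epsilon$ first.

A tree with input $(X,y)$ is *design-driven* if the values that it tests, including divisors and radicands, depend only on $X$. Its cells then have the form $\mathcal C\times\mathbb R^n$.

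A *sketching algorithm with $Q$ outcomes and cost $T$* draws one of $Q$ design-driven trees, each of cost at most $T$. On every input $(X,y)$, each tree returns $(SX)^\dagger Sy$ for some matrix $S=S(X)$. The dependence of $S$ on $X$ is arbitrary, and $S$ need never be formed. An algorithm that uses $B$ random bits has $Q\le2^B$. A deterministic algorithm has $Q=1$.

For comparison with our lower bounds, we recall the Wronskian construction of Guruswami and Kopparty [17]; see also [16, 15]. Identify $x\in\mathbb R^n$ with the polynomial $\sum_ix_iz^{i-1}$. Let $S_s\in\mathbb R^{r\times n}$ map $x$ to its first $r$ Taylor coefficients at $s\in\mathbb R$. This map takes $O(n\log n)$ operations [1].

**Lemma 2 (Wronskian sketch, from [17]).** *If $p\le r\le n$, then every $X\in\mathbb R^{n\times p}$ satisfies*
$$\sum_{s\in\mathbb R}\big(\operatorname{rank}(X)-\operatorname{rank}(S_sX)\big)\le\frac{np}{r-p+1}.$$

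*Proof.* The Wronskian of a basis of $\operatorname{range}(X)$ is a nonzero polynomial of degree at most $np$. A change of basis only rescales it. If the rank drops by $\nu$ at $s$, then some basis has $\nu$ members that vanish to order $r$ at $s$. The Wronskian therefore vanishes at $s$ to order at least $\nu(r-p+1)$. ∎

With $r=p$ and $s$ uniform on $\{1,\dots,np/\delta\}$, rank is preserved with probability at least $1-\delta$. The sketched solution then costs
$$O(np\log n)+p^{\omega+o(1)}.\tag{3}$$

## 3 A Lower Bound for Separating Ranks

All of our results follow from one theorem about the cells of a tree. We say that a tree with input $X\in\mathbb R^{n\times p}$ *separates rank $p$ from ranks below $j$* if no connected component of a cell contains both a matrix of rank $p$ and a matrix of rank less than $j$.

**Theorem 1 (Cost of separating ranks).** *There is an absolute constant $c_0>0$ with the following property. Let*
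$$0<\eta\le\tfrac12,\qquad p\ge60/\eta^2,\qquad n\ge2p/\eta^2.\tag{4}$$
*Every computation tree that separates rank $p$ from ranks below $(\frac12+\eta)p$ has cost*
$$T\ge c_0\,\eta^6\,M(n,p).$$

Theorem 1 goes beyond the bounds in Section 1.1 in three ways.

1. It gives the full rectangular cost $M(n,p)$, which matches the exact solver.
2. It holds although every individual input has a cheap certificate.
3. It tolerates a gap of almost a factor of two in the rank.

For the rest of this section, fix such a tree and put $j=(\frac12+\eta)p$. The tree must branch, so $T\ge1$. Set
$$q=\lceil p/2\rceil,\qquad k=\lfloor p/2\rfloor,\qquad m=n-q,\qquad t=k(k+1)/2.$$
We use only inputs of the form
$$X=\begin{pmatrix}I_q&B\\A&C\end{pmatrix},\qquad A\in\mathbb R^{m\times q},\quad B\in\mathbb R^{q\times k},\quad C\in\mathbb R^{m\times k}.$$
Write $u=(A,B)$, and let $X(u,Z)$ be this matrix with $C=AB+Z$. Then
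$$\operatorname{rank}X(u,Z)=q+\operatorname{rank}(Z).\tag{5}$$

The proof has four steps. We attach to each path a function whose third derivative has small rank. We show by topology that one of these functions is sharply curved in many directions at a point with small $Z$. We then vary $u$, which exhibits part of the product $AB$ inside the third derivative. Finally, we show that this part is as hard as the whole product.

### 3.1 Barrier functions

The next lemma encodes all the tests on a path in one function. Its last assertion is in the spirit of Baur and Strassen [5].

**Lemma 3 (Barriers).** *Every cell $\mathcal C$ is closed in an open semialgebraic set $\mathcal O$ such that each of $\mathcal O$ and $\mathcal O\setminus\mathcal C$ carries a smooth function $h$ with these properties.*

1. *We have $h\le0$, and $h\to-\infty$ at every boundary point of its domain.*
2. *The derivatives of $h$ are semialgebraic.*
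3. *At every point, the trilinear form $D^3h$ has rank at most $15T$.*

We call these finitely many functions the *barriers* of the tree.

*Proof.* Follow the path to $\mathcal C$. Let $g_1,g_2,\dots$ be the values found to be nonzero, multiplied by their signs. Let $F$ be the sum of the squares of the values found to be zero. On a branch where a radicand is zero, regard its square root as the constant $0$.

Let $\mathcal O$ be the set of inputs on which the operations of this path can be executed with all $g_i>0$, ignoring the zero tests. Each $g_i$ is smooth and semialgebraic on the open set where its predecessors are positive. Hence $\mathcal O$ is open and $\mathcal C=\mathcal O\cap\{F=0\}$.

Put $\psi(x)=\log\big(x/(1+x^2)\big)$, which is negative for $x>0$. Take
$$h=\sum_i\psi(g_i)\ \text{ on }\mathcal O,\qquad h=\sum_i\psi(g_i)+\psi(F)\ \text{ on }\mathcal O\setminus\mathcal C.$$
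At a boundary point of $\mathcal O$, the first $g_i$ that fails to be positive is continuous and equals zero. Any other boundary point of $\mathcal O\setminus\mathcal C$ has $F=0$. This proves property 1. Property 2 holds because $e^h$ is semialgebraic.

For property 3, write each product as a difference of two squares and each quotient as a product with a reciprocal. Then $h$ is an affine combination of the inputs and of $L\le4T+1$ values $z_i=\phi_i(v_i)$. Here $\phi_i$ is a smooth function of one variable, and $v_i$ is affine in the inputs and the earlier $z_l$.

Let $\ell_i=Dv_i$. Since $D^2z_i=\phi_i''\,\ell_i\otimes\ell_i+\phi_i'\,D^2v_i$, induction gives smooth scalar functions $\mu_i$ and $\mu_{il}$ with
$$D^2h=\sum_i\mu_i\,\ell_i\otimes\ell_i,\qquad D^2v_i=\sum_l\mu_{il}\,\ell_l\otimes\ell_l.$$
Differentiate the first identity, insert the second, and put $\ell_l'=\sum_i\mu_i\mu_{il}\ell_i$. This yields
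$$D^3h=\sum_{l=1}^L\big(\ell_l\otimes\ell_l\otimes D\mu_l+\ell_l\otimes\ell_l'\otimes\ell_l+\ell_l'\otimes\ell_l\otimes\ell_l\big).$$
The rank is therefore at most $3L\le15T$. ∎

### 3.2 A critical point of large index

For a barrier $h$, let $G\in\mathbb R^{m\times k}$ and $H$ denote its gradient and Hessian with respect to the block $C$. Thus $H$ is a symmetric operator on $\mathbb R^{m\times k}$.

**Lemma 4 (Curved barrier).** *For every $u$ and every $\tau>0$ there are a barrier $h$, an orthogonal projector $\Pi\in\mathbb R^{k\times k}$ of rank $d\ge j-q$, a matrix $Z$ with $\|Z\|<\tau$, and a number $\lambda>0$ with the following properties. The point $X(u,Z)$ lies in the domain of $h$, and at this point*
$$G\Pi=\lambda Z.\tag{6}$$
*Moreover, the space $\{c\in\mathbb R^{m\times k}:c\Pi=c\}$ has a subspace of dimension at least $md-t-1$ on which*
$$\langle Hc,c\rangle\ge\lambda\|c\|^2.\tag{7}$$

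Step 2 of the proof stratifies matrices by their null spaces, as in Vassiliev's resolution of the singular matrices [25]. Step 4 is a Morse argument of the type used by Andreotti and Frankel [2].

*Proof.* Pull all sets back to the variable $Z$ by the map $Z\mapsto X(u,Z)$. For a subspace $N\subseteq\mathbb R^k$, define
$$\mathcal W_N=\{Z:\|Z\|<\tau,\ \operatorname{null}(Z)\supseteq N\},\qquad \mathcal U_N=\{Z:\|Z\|<\tau,\ \operatorname{null}(Z)=N\}.$$

*Step 1: choosing a cell.* By the polar decomposition, $\mathcal U_0$ is the product of the compact Stiefel manifold of orthonormal $m\times k$ matrices and an open convex set of symmetric $k\times k$ matrices. The second factor is homeomorphic to $\mathbb R^t$. Hence $H_c^t(\mathcal U_0)\ne0$.

A test splits a set $Y$ into a closed part $Y_0$ and two disjoint open parts $Y_+$ and $Y_-$. By (H1), if $H_c^t(Y)\neq0$, then one of the three parts has $H_c^t\ne0$. Descending the tree, we find a cell $\mathcal C$ with $H_c^t(\mathcal C\cap\mathcal U_0)\ne0$.

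Let $\mathcal C^*$ be the pullback of the union of those components of the original cell that contain a matrix of rank $p$. It is open and closed in $\mathcal C$, and $\mathcal C^*\cap\mathcal U_0=\mathcal C\cap\mathcal U_0$. By the separation hypothesis and (5), every $Z\in\mathcal C^*$ has rank at least $j-q$.

*Step 2: choosing a null space.* Among all $N$ for which $H_c^i(\mathcal C^*\cap\mathcal U_N)\ne0$ for some $i\le t$, choose one of largest dimension, and fix such an $i$. The subspace $N=0$ qualifies, so this choice is possible. Put $d=k-\dim N$, and let $\Pi$ be the orthogonal projector onto $N^\perp$. Since $\mathcal C^*\cap\mathcal U_N$ is nonempty, $d\ge j-q$.

The set $Y=\mathcal C^*\cap(\mathcal W_N\setminus\mathcal U_N)$ is closed in $\mathcal C^*\cap\mathcal W_N$. For $\nu>\dim N$, the part of $Y$ with nullity $\nu$ maps continuously to a Grassmannian by $Z\mapsto\operatorname{null}(Z)$. Its nonempty fibers are sets $\mathcal C^*\cap\mathcal U_{N'}$ with $\dim N'=\nu$. By maximality, they have no cohomology in degrees up to $t$. By (H2), the same holds for this part of $Y$.

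The sets on which the nullity is at least $\nu$ are closed. Repeated use of (H1) therefore shows that $Y$ has no cohomology in degrees up to $t$. One more use of (H1) shows that
$$H_c^i(\mathcal C^*\cap\mathcal U_N)\to H_c^i(\mathcal C^*\cap\mathcal W_N)$$
is injective. The target is a direct summand of $H_c^i(\mathcal C\cap\mathcal W_N)$. Hence $H_c^i(\mathcal C\cap\mathcal W_N)\ne0$.

*Step 3: choosing a barrier.* With $\mathcal O$ from Lemma 3, the sequence
$$H_c^i(\mathcal O\cap\mathcal W_N)\to H_c^i(\mathcal C\cap\mathcal W_N)\to H_c^{i+1}\big((\mathcal O\setminus\mathcal C)\cap\mathcal W_N\big)$$
is exact, so one of its outer groups is nonzero. Let $\Omega$ be the corresponding set and $h$ its barrier. The set $\Omega$ is bounded and open in the space $\{c:c\Pi=c\}$, which has dimension $md$. By (H3), $H_s(\Omega)\ne0$ for some $s\ge md-t-1$.

*Step 4: choosing a point.* On $\Omega$, define
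$$\Phi(Z)=-h(X(u,Z))-\log(\tau^2-\|Z\|^2).$$
Both terms are bounded below, and at each boundary point of $\Omega$ one of them tends to $+\infty$. So the sublevel sets of $\Phi$ are compact. Choose $K$ such that $\{\Phi\le K-1\}$ contains a cycle that is nonzero in $H_s(\Omega)$.

By Sard's theorem, there are arbitrarily small linear functions $\ell$, with $|\ell|<1$ on $\Omega$, for which $\Phi+\ell$ is a Morse function. Take a regular value $K'\in(K,K+1)$. The compact set $\{\Phi+\ell\le K'\}$ contains our cycle, so its $s$th homology is nonzero. It therefore contains a critical point of $\Phi+\ell$ of index $s$ [23].

These critical points all lie in the compact set $\{\Phi\le K+2\}$. Letting $\ell\to0$ along a subsequence gives a critical point $Z$ of $\Phi$ at which $D^2\Phi$ has at least $s$ nonpositive eigenvalues.

Put $\lambda=2/(\tau^2-\|Z\|^2)$. For $c=c\Pi$, we have
$$D\Phi[c]=\langle\lambda Z-G,c\rangle,\qquad D^2\Phi[c,c]=-\langle Hc,c\rangle+\lambda\|c\|^2+\lambda^2\langle Z,c\rangle^2.$$
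Since $Z\Pi=Z$, the first formula gives (6). The second gives (7). ∎

### 3.3 From critical points to matrix products

We will differentiate (6) with respect to $u$. The following lemma controls the error terms.

**Lemma 5 (Small derivatives).** *Let $\mathcal K$ be a bounded open cube, and let $\phi(u,\tau)$ be semialgebraic on $\mathcal K\times(0,1)$.*

1. *For almost every $u$, the function $\phi$ is $C^2$ near $(u,\tau)$ for all sufficiently small $\tau$.*
2. *If $\phi(u,\tau)\to0$ as $\tau\downarrow0$ for almost every $u$, then the same holds for its first and second derivatives in $u$.*

*Proof.* The exceptional set $\Sigma$ in (S3) has dimension at most $\dim\mathcal K$. Its fiber over almost every $u$ is therefore finite. This proves part 1.

For part 2, fix a coordinate $u_i$ and set $\partial_i\phi=0$ on $\Sigma$. For $\delta,\kappa>0$ and either sign, consider
$$\{u:(u,\tau)\notin\Sigma,\ \ |\phi(u,\tau)|<\delta,\ \ \pm\partial_i\phi(u,\tau)>\kappa\}.$$
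By (S1), this set meets each line parallel to the $i$th axis in a number of intervals that is bounded independently of the line, $\tau$, $\delta$ and $\kappa$. Each interval has length at most $2\delta/\kappa$. So the set has measure $O(\delta/\kappa)$.

The measure of $\{u:|\phi(u,\tau)|\ge\delta\}$ tends to zero with $\tau$. Letting $\tau\to0$ and then $\delta\to0$ shows that $\partial_i\phi\to0$ in measure. Hence $\partial_i\phi\to0$ almost everywhere along some sequence of values of $\tau$.

By (S4), $\lim_{\tau\downarrow0}\partial_i\phi(u,\tau)$ exists in $[-\infty,\infty]$ for every $u$. This limit is thus zero almost everywhere. Applying the same argument to $\partial_i\phi$ handles the second derivatives. ∎

**Lemma 6 (Partial product).** *There are an integer $d$ with $j-q\le d\le k$ and subspaces $\mathcal A\subseteq\mathbb R^{m\times q}$, $\mathcal B\subseteq\mathbb R^{q\times k}$ and $\mathcal E\subseteq\mathbb R^{m\times k}$ with*
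$$\operatorname{codim}\mathcal A\le d(k-d),\qquad\operatorname{codim}\mathcal B\le d(k-d),\qquad\dim\mathcal E\ge md-t-1-k^2,$$
*such that the restriction of (1) to $\mathcal A\times\mathcal B\times\mathcal E$ has border rank at most $15T$.*

*Proof.* The conclusions of Lemma 4 are semialgebraic conditions. By (S2), we may take $\Pi$, $Z$, $\lambda$ and the index of the barrier to be semialgebraic functions of $(u,\tau)$. Put $\xi=\lambda Z$.

*Choosing $u$.* By (S4), each $u$ has a rational $\gamma$ for which $\tau^\gamma\lambda(u,\tau)$ has a finite positive limit. The set of $u$ with a given $\gamma$ is semialgebraic, and there are countably many values of $\gamma$. So one of these sets contains an open cube. On that cube, $Z\to0$ and $\tau^\gamma\xi\to0$ as $\tau\downarrow0$.

By Lemma 5, we can fix a point $u$ in this cube with two properties. First, all the selected functions are $C^2$ near $(u,\tau)$ for small $\tau$. In particular, the barrier and $d=\operatorname{trace}(\Pi)$ are locally constant there. Second,
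$$\Delta(\tau)\equiv\|D_u^2Z\|+\|D_u^2\xi\|/\lambda\ \longrightarrow\ 0,\tag{8}$$
where the norms are those of bilinear maps.

*Choosing the subspaces.* Fix a small $\tau$. Let subscripts $a$ and $b$ denote derivatives at $u$ in the directions $(a,0)$ and $(0,b)$. Near $u$, the projector $\Pi$ takes values in a Grassmannian of dimension $d(k-d)$. Hence
$$\mathcal A_\tau=\{a:\Pi_a=0\}\qquad\text{and}\qquad\mathcal B_\tau=\{b:\Pi_b=0\}$$
have codimension at most $d(k-d)$.

Let $\mathcal S$ consist of those $c$ in the subspace from (7) that satisfy $G^Tc=0$. Then $\dim\mathcal S\ge md-t-1-k^2$. By (7),
$$\|Hc\|\ge\lambda\|c\|\qquad\text{for }c\in\mathcal S.\tag{9}$$
So $H$ maps $\mathcal S$ bijectively onto $\mathcal E_\tau\equiv H\mathcal S$.

*Differentiating (6).* Put $w(u)=X(u,Z(u,\tau))$. The mixed derivative $w_{ab}$ equals $ab+Z_{ab}$ in the block $C$ and is zero elsewhere. For $a\in\mathcal A_\tau$ and $b\in\mathcal B_\tau$, differentiating $G(w)\Pi=\xi$ in both directions gives
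$$\big(D^2G[w_a,w_b]+H(ab+Z_{ab})\big)\Pi+G\,\Pi_{ab}=\xi_{ab}.$$
Take the inner product with $c\in\mathcal S$. Since $c\Pi=c$ and $G^Tc=0$, we obtain
$$D^3h[w_a,w_b,c]+\langle ab+Z_{ab},Hc\rangle=\langle\xi_{ab},c\rangle,$$
where $c$ is regarded as a direction in the block $C$.

Write $e=Hc$. Then (8) and (9) give
$$\big|\langle ab,e\rangle+D^3h[w_a,w_b,c]\big|\le\Delta(\tau)\,\|a\|\,\|b\|\,\|e\|.$$
The maps $a\mapsto w_a$, $b\mapsto w_b$ and $e\mapsto c$ are linear. By Lemma 3, the form $\langle ab,e\rangle$ on $\mathcal A_\tau\times\mathcal B_\tau\times\mathcal E_\tau$ is therefore within $\Delta(\tau)$ of a form of rank at most $15T$.

*Passing to the limit.* Let $\tau\to0$ along a sequence on which $d$ and the three dimensions are constant and orthonormal bases of the three subspaces converge. In these bases, the forms of rank at most $15T$ converge to the restriction of (1) to the limiting subspaces. ∎

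### 3.4 Completing the product

The *density* of a subspace is its dimension divided by that of the ambient space. The next lemma reduces to Borel-fixed subspaces, a device used for border rank by Landsberg and Michałek [20].

**Lemma 7 (Dense restrictions).** *Suppose the densities of $\mathcal A$, $\mathcal B$ and $\mathcal E$ sum to at least $2+\delta$, where $\delta>0$. Suppose also that the restriction of (1) to $\mathcal A\times\mathcal B\times\mathcal E$ has border rank at most $R$. If $g$ is an integer with $24/\delta<g\le\min\{m,q,k\}$, then*
$$\underline R(m,q,k)\le(2g)^3R.$$

*Proof.* Work over $\mathbb C$. Consider all triples of subspaces with the given dimensions on which (1) has border rank at most $R$. They form a nonempty Zariski closed subset of a product of Grassmannians. This subset is invariant under the action of $GL_m\times GL_q\times GL_k$ given by
$$(a,b,e)\mapsto(U_1aU_2^{-1},\ U_2bU_3^{-1},\ U_1^{-T}eU_3^T),$$
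because the action preserves (1).

Borel's theorem states that a connected solvable algebraic group acting on a nonempty projective variety has a fixed point. We may thus assume that the triple is fixed by all invertible upper triangular $U_1,U_2,U_3$. Invariance under diagonal matrices makes each subspace a span of matrix units. Invariance under triangular matrices makes the positions of these units a staircase, that is, a Young diagram anchored at a corner of the matrix.

Call an index triple $(i_1,i_2,i_3)$ *good* if $(i_1,i_2)$, $(i_2,i_3)$ and $(i_1,i_3)$ lie in the staircases of $\mathcal A$, $\mathcal B$ and $\mathcal E$, respectively. By the union bound, at least a fraction $\delta$ of all triples are good.

Split each index range into $g$ consecutive intervals whose lengths differ by at most one. This divides each matrix into $g^2$ blocks, each holding at most a fraction $4/g^2$ of the entries. Call a block *cut* if it lies partly inside and partly outside the staircase.

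Along each block diagonal running away from the anchor corner, at most one block is cut. Each staircase therefore cuts fewer than $2g$ blocks. So at most a fraction $3\cdot2g\cdot4/g^2=24/g<\delta$ of all triples involve a cut block.

Some good triple thus involves no cut block, and every triple in its box is good. Setting all other variables to zero gives
$$\underline R\big(\lfloor m/g\rfloor,\lfloor q/g\rfloor,\lfloor k/g\rfloor\big)\le R.$$
The full product is a sum of at most $(2g)^3$ products of at most this size, and border rank is subadditive. ∎

*Proof of Theorem 1.* Take the subspaces from Lemma 6 and put $x=d/k$. We have $q\ge k$ and $d(k-d)\le k^2/4$. Since $k\ge4$, we also have $t+1+k^2\le\frac74k^2$. The three densities are therefore at least
$$1-\frac{k}{4m},\qquad1-x(1-x),\qquad x-\frac{7k}{4m}.$$
Their sum is at least $2+x^2-2k/m$.

Now $d\ge j-q\ge\eta p-\frac12$, so (4) gives $x\ge2\eta-1/p\ge\frac32\eta$. It also gives $2k/m\le p/(n-p)\le\eta^2$. Hence the densities sum to at least $2+\eta^2$.

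Apply Lemma 7 with $\delta=\eta^2$, $R=15T$ and $g=\lceil25/\eta^2\rceil\le26/\eta^2\le k$. Since $n\le2m$, $p\le2q$ and $p\le3k$, we conclude that
$$M(n,p)\le12\,\underline R(m,q,k)\le180\,(52/\eta^2)^3\,T.\qquad∎$$

## 4 Total Excess Bias

The bias projector connects Theorem 1 to estimation. It varies continuously on a cell and has integer trace, so its rank is constant on each component.

**Theorem 2 (Excess bias of fast sketching).** *Assume (4). Suppose a sketching algorithm with $Q$ outcomes and cost $T$ satisfies*
$$QT<c_0\,\eta^6M(n,p).$$
*Then there is a design $X$ of rank $p$ for which*
$$\operatorname{rank}(SX)<(\tfrac12+\eta)\,p\qquad\text{in every outcome}.$$
*For this design, $\operatorname{trace}(I-\mathbb E_S[P_0])>(\frac12-\eta)p$. Moreover, there is a vector $\beta_0\neq0$ such that, at every noise level,*
$$\|\mathbb E[\tilde\beta]-\beta_0\|_2>(\tfrac12-\eta)\,\|\beta_0\|_2.$$

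*Proof.* Consider one of the $Q$ trees and one of its cells $\mathcal C\times\mathbb R^n$. The $i$th column of $P_0$ is the output of the tree when $y$ is the $i$th column of $X$. So $P_0$ is continuous on $\mathcal C$. Its trace, $\operatorname{rank}(SX)$, is therefore constant on every connected subset of $\mathcal C$.

Run the $Q$ trees one after another with $y=0$. This gives a single tree with input $X$ and cost at most $QT$. On each component of each of its cells, all $Q$ values of $\operatorname{rank}(SX)$ are constant.

By Theorem 1, some component contains a matrix $X$ of rank $p$ and a matrix $X'$ of rank below $(\frac12+\eta)p$. At $X'$, all $Q$ sketched ranks are below $(\frac12+\eta)p$. The same is then true at $X$.

Taking expectations gives the trace bound. The symmetric matrix $I-\mathbb E_S[P_0]$ thus has an eigenvalue above $\frac12-\eta$. Take $\beta_0$ to be a corresponding eigenvector and apply Lemma 1. ∎

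Theorem 2 shows that a shortage of randomness damages a constant fraction of the coefficient space. Collecting less noisy responses does not reduce this bias. Combining the theorem with Lemma 2 shows how much speed a given amount of randomness can buy.

**Corollary 1 (Cost versus randomness).** *Fix $\theta>1$ and $0\le\zeta\le\theta-1$, and let $n=\lceil p^\theta\rceil$ and $Q=\lceil p^\zeta\rceil$. Let $T^*$ be the least total number of operations of a sketching algorithm with $Q$ outcomes that achieves $\operatorname{trace}(\mathbb E_S[P_0])\ge\frac34p$ for every design of rank $p$. Then*
$$p^{\,\omega(\theta)-\zeta-o(1)}\le T^*\le p^{\,\max\{\theta+1,\ \omega(\theta)-2\zeta/3\}+o(1)}.$$
*In particular, $T^*=p^{\omega(\theta)+o(1)}$ for deterministic algorithms.*

*Proof.* The lower bound is Theorem 2 with $\eta=\frac14$.

For the upper bound, put $r=p+\lceil4n/Q\rceil$. If $r\ge n$, solve the exact problem. Otherwise use $S_s$ with $s$ uniform on $\{1,\dots,Q\}$. By Lemma 2, the expected loss of rank is at most $p/4$. The number of operations is $O(np\log n)+p^{\omega(\theta-\zeta)+o(1)}$.

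By (2), the convex function $\omega(\cdot)$ lies above the line of slope $\omega/3$ through $(1,\omega)$. Its slopes on $[1,\infty)$ are therefore at least $\omega/3\ge2/3$. Hence $\omega(\theta-\zeta)\le\omega(\theta)-2\zeta/3$. ∎

The next corollary applies to linear estimators that need not come from a sketch.

**Corollary 2 (Cost of linear unbiased estimation).** *Let $p\ge240$ and $n\ge8p$. Suppose a design-driven tree returns a linear unbiased estimator of $\beta_0$ for every design of rank $p$. Its behavior on other designs may be arbitrary. Then its cost is at least $c_0M(n,p)/64$.*

*Proof.* Let $\mathcal C\times\mathbb R^n$ be a cell that contains a design of rank $p$, and let $f(X,y)$ be the output on it. Linearity and unbiasedness give $f(X,X\beta)=\beta$ for all $\beta$ and all $X\in\mathcal C$ of rank $p$.

By continuity, this identity persists at every limit of such designs within $\mathcal C$. It forces the limit to have rank $p$. So the designs of rank $p$ are both open and closed in $\mathcal C$. Set $y=0$ and apply Theorem 1 with $\eta=\frac12$. ∎

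Corollary 2 is a computational counterpart of the Gauss–Markov theorem. The exact solution has the least variance among linear unbiased estimators. For $n=\lceil p^\theta\rceil$ it also has the least cost among deterministic design-driven ones, up to a factor $p^{o(1)}$. Accepting a larger variance, however large, gives no polynomial saving.

## 5 Sketching Diagnostics

The diagnostic of Chi and Ipsen checks cheaply whether a given sketch has $P_0=I$. One might use it to remove the randomness, by trying sketches until one passes and adapting each to the earlier failures. Theorem 1 limits every such search. It also limits the computation of conservative standard errors.

**Corollary 3 (Cost of deterministic diagnostics).** *Assume (4). Each of the following tasks requires a tree of cost at least $c_0\eta^6M(n,p)$.*

1. *Accept every $X$ of rank $p$, and reject every $X$ of rank below $(\frac12+\eta)p$.*
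2. *For every $X$ of rank $p$, find a sketch and confirm that $P_0=I$, while never confirming this falsely on any input.*
3. *For every $X$ of rank $p$, return a finite upper bound on $\|(X^TX)^{-1}\|_2$, however loose.*

*Proof.* In task 1, no cell contains inputs of both kinds. In task 2, a confirming leaf contains only matrices of rank $p$, and every such matrix reaches a confirming leaf.

In task 3, the returned bound is continuous on its cell, whereas $\|(X^TX)^{-1}\|_2\to\infty$ as $X$ approaches a rank-deficient matrix. So the matrices of rank $p$ are open and closed in each cell.

In all three cases, Theorem 1 applies. ∎

With randomness, the rank test can be done quickly and without error. Draw $s$ from $\{1,\dots,2np\}$ and form $S_sX$ with $r=p$. If $S_sX$ is nonsingular, accept. Otherwise compute a nonzero null vector $v$ of $S_sX$, and reject if $Xv=0$. If neither happens, repeat. By Lemma 2, each trial ends the test with probability at least $\frac12$. The expected cost is therefore (3).

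**Corollary 4 (Deterministic versus zero-error testing).** *Suppose $\omega>2$, and let $n=\lceil p^{\omega-1}\rceil$. Full column rank can be decided without error in $p^{\omega+o(1)}$ expected operations. Every deterministic test needs $p^{\omega(\omega+1)/3-o(1)}$ operations, which is polynomially more.*

This follows from (2), (3) and Corollary 3. The hypothesis $\omega>2$ cannot be dropped. If $\omega=2$, then by (2) the exact solver already runs in $(np)^{1+o(1)}$ operations.

## 6 Discussion

Wherever sketching is polynomially faster than exact regression, that advantage requires randomness. This is so even if the sketch only has to retain slightly more than half of the rank. A fast algorithm that gives up its randomness incurs a large excess bias on some design. By Lemma 2, $O(\log n)$ random bits suffice to preserve the full rank with high probability.

The bounds concern worst-case designs in exact real arithmetic. The constant $c_0$ is small, and the proof works with nearly singular designs without bounding their condition numbers. The results therefore do not rule out deterministic methods for well-conditioned data or for inputs of bounded bit length.

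Theorem 2 also needs the sketch to be chosen without looking at $y$. Under the Gaussian model, the choice $s=y_1$ in Lemma 2 preserves rank almost surely. Model-induced randomness can thus take the place of algorithm-induced randomness.

Two quantitative questions remain open. We do not know whether the fraction $\frac12$ in Theorem 1 can be replaced by an arbitrarily small constant. It enters the proof only through the codimension of $\mathcal B$ in Lemma 6. We also do not know the exact exponent in Corollary 1 for $\zeta>0$.
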